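# The Computational Cost of Ex-ante Robust Bayes Treatment Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much computation is needed to act on a robust Bayes criterion when the welfare contrast is bounded and partially identified. The decision maker has a single prior for the reduced-form parameter and allows every conditional prior on the identified set. Cost is the number $N$ of reduced-form values at which she computes that set.

Under the ex-post criterion, the optimization error is $O(N^{-1/2})$. Under the ex-ante criterion, we show that the best worst-case error is of exact order $1/\log N$. A simulation algorithm attains this rate for every prior and likelihood, with no dependence on dimension, given exact draws from the likelihood and the posterior. The matching lower bound holds in Gaussian models with a convex, centrosymmetric parameter space, a suitably chosen known prior, and dimension $O(\log^4N)$.

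If injective one-way functions exist, the separation extends to running time: there are fully specified Gaussian problems in which ex-post decisions can be approximated in polynomial time and ex-ante decisions cannot. In Gaussian models of fixed dimension, polynomially many evaluations suffice under both criteria.

## 1 Introduction

A policy maker has seen data that bound the effect of a treatment but may leave its sign undetermined. She is willing to place a prior on the parameters that the data identify, and wants protection against all priors on the rest, as in Giacomini and Kitagawa (2021). She can minimize worst-case expected regret *ex ante*, over decision rules, or *ex post*, over actions given her data. Either way, she has to compute one number: the probability of treatment at the data she observed.

Aradillas Fernández, Montiel Olea, Qiu, Stoye, and Tinda (2025, henceforth AMQST) solve both problems for a Gaussian likelihood and a symmetric two-point prior, and find that the solutions often differ. For general priors, they point out that the ex-post problem is a one-dimensional minimization, while the ex-ante problem appears much harder. They raise the possibility that numerical minimax methods will narrow this difference. The question matters because tractability is a leading argument for the ex-post criterion.

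This paper determines the worst-case size of the difference. We count evaluations of the identified set, which in applications often require solving an optimization problem for each draw of the reduced-form parameter. With the welfare contrast normalized to lie in $[-1,1]$, the main findings are these.

- **The ex-ante problem can be solved at a cost that is free of dimension.** For any prior and likelihood, $N$ evaluations and $N$ exact draws from the likelihood and the posterior yield a rule within $12/\log_2N$ of the ex-ante optimum. The comparison is with all measurable rules, and nothing is discretized.
- **This rate cannot be improved.** In the Gaussian, convex, centrosymmetric framework of AMQST, with a suitable prior in dimension $O(\log^4N)$, every procedure has worst-case error of order at least $1/\log N$. Accuracy $\varepsilon$ therefore costs $\exp(\Theta(1/\varepsilon))$ evaluations ex ante in the worst case, against $O(\varepsilon^{-2})$ ex post.
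- **The difficulty survives when the model is fully disclosed.** If injective one-way functions exist, no polynomial-time algorithm approximates ex-ante optimal decisions in all such Gaussian models. This is so even when the posterior is a product of small discrete distributions and the bounds are computable in polynomial time.

Dimension must grow for these lower bounds on evaluations to hold. For a Gaussian likelihood in dimension $n$, we obtain error at most $(2n+1)N^{-1/(n+2)}$, whatever the prior and the covariance matrix. The hard problems are constructed for the purpose, and we make no claim that a given application is hard.

The closest work in econometrics is on numerical minimax. Aradillas Fernández, Blanchet, Montiel Olea, Qiu, Stoye, and Tan (2025) show that the Hedge algorithm finds an $\varepsilon$-minimax rule in $O(\varepsilon^{-2}\log I)$ iterations, provided that one player has $I$ strategies and the other's best response is available. They apply it to the problem of AMQST. See also Chamberlain (2000) and Guggenberger and Huang (2025). Our lower bounds are consistent with their guarantee, because evaluating a best response involves an integral over all reduced-form values. Giacomini, Kitagawa, and Read (2021), Christensen, Moon, and Schorfheide (2022), Lim (2026), and Lim and Park (2026) study the ex-post criterion and its relation to the ex-ante one. Liu (2026) proves hardness results for decisions with a single prior. Here, Bayesian updating is either free or easy.

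The closest work in computer science is Behnezhad, Roghani, and Rubinstein (2023). They show that computing an $\varepsilon$-approximate matching locally takes $\Delta^{\Omega(1/\varepsilon)}$ queries to an unknown graph of large degree $\Delta$. In our lower bound the analogue of the graph is known, and we obtain an upper bound with the same order of exponent. Goldberg and Chen (2018) use nested simulation to get dimension-free guarantees for optimal stopping. We credit the individual tools where they are used.

Section 2 describes the decision problem and the measure of cost. Section 3 states the results and explains them through the game against Nature. Section 4 concludes. All proofs are in the Appendix.

## 2 Framework

### 2.1 Payoffs and Statistical Model

An action $a\in[0,1]$ is a probability of treatment. In state $\theta\in\Theta$, the welfare contrast is $U(\theta)$ and the regret of $a$ is $U(\theta)^+-aU(\theta)$. The distribution of the data $Y$ depends on $\theta$ only through $\mu=m(\theta)\in M$. The identified set is $I(\mu)=\{U(\theta):m(\theta)=\mu\}$, with bounds $\underline I(\mu)$ and $\overline I(\mu)$.

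**Assumption 1.** $M$ and the sample space are standard Borel, $|U|\le1$, and both bounds are attained by measurable selections of $\theta$.

Our lower bounds hold within the following narrower class, which is that of Yata (2021) and AMQST.

**Assumption 2.** $Y\sim N(\mu,\Sigma)$ in $\mathbb R^n$ with $\Sigma$ known and positive definite, $\Theta$ is convex with $\Theta=-\Theta$, and $m$ and $U$ are linear.

### 2.2 Robust Bayes Criteria

Let $\Gamma$ contain all priors on $\theta$ under which $\mu$ has a given distribution $\pi_\mu$. Expectations below refer to the implied joint distribution of $(\mu,Y)$. Worst-case regret at a known $\mu$ is
$$\ell(a,\mu)=\max_{u\in\{\underline I(\mu),\overline I(\mu)\}}(u^+-au),$$
which is convex and 1-Lipschitz in $a$.

A decision rule is a measurable map $d$ from data to $[0,1]$. Write $p_d(\mu)=\mathbb E[d(Y)\mid\mu]$. The ex-ante, or $\Gamma$-minimax regret ($\Gamma$-MMR), criterion and its optimization error are
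$$\bar r(d)=\mathbb E\,\ell(p_d(\mu),\mu),\qquad \operatorname{gap}(d)=\bar r(d)-\inf_{d'}\bar r(d').$$
The ex-post, or $\Gamma$-posterior expected regret ($\Gamma$-PER), criterion at data $y$ is
$$V(a,y)=\mathbb E[\ell(a,\mu)\mid Y=y].$$

We will often use intervals of the form $I(\mu)=[q-1,q]$ with $q\in(0,1)$. For these,
$$\ell(p,\mu)=q(1-q)+\max\{q(q-p),\,(1-q)(p-q)\}.\tag{2.1}$$
The ex-ante criterion then rewards a rule whose mean at $\mu$ is close to $q$.

### 2.3 Procedures

**Definition 1.** A *procedure with budget $N$* observes $Y$, requests the bounds of $I(\mu)$ at no more than $N$ points of $M$, and returns an action $\hat a\in[0,1]$. It may randomize, may choose each point in light of earlier answers, and may depend on the prior and likelihood in any way. Its gap is that of the induced rule $d(y)=\mathbb E[\hat a\mid Y=y]$.

The procedure only has to act at the observed data. Its simulation draws are part of the policy maker's randomization, which Nature does not see in the ex-ante game.

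## 3 Main Results

### 3.1 Computing Ex-ante Decisions

Call both data values and reduced-form values *nodes*. A *successor* of a data node $y$ is a draw of $\mu$ from the posterior given $y$. A successor of a parameter node $\mu$ is a draw of $Y$ given $\mu$.

For a data node, let $\mathcal K_y=\{(1-a,a):a\in[0,1]\}$. For a parameter node, let $\mathcal K_\mu$ be the segment joining the two regret vectors $(u^+,u^-)$ with $u\in\{\underline I(\mu),\overline I(\mu)\}$. Let $\Pi_\zeta$ be Euclidean projection on $\mathcal K_\zeta$.

**Algorithm 1.** The routine $\operatorname{Run}(\zeta,t)$ returns $w_0,\dots,w_t\in\mathbb R^2$. Set $w_0=g_0=0$ and $\tilde w_0=\Pi_\zeta(0)$. For $s=1,\dots,t$:

1. Set $w_s=\Pi_\zeta(\tilde w_{s-1}-g_{s-1}/6)$. If $s=t$, stop.
2. For each $r=1,\dots,s$, draw $2^{s-r}$ fresh successors $\zeta'$ of $\zeta$. Call $\operatorname{Run}(\zeta',r)$ independently for each, and average the returned increments $w_r-w_{r-1}$.
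3. Let $g_s$ be the sum of these $s$ averages if $\zeta$ is a data node, and minus that sum otherwise. Set $\tilde w_s=\Pi_\zeta(\tilde w_{s-1}-g_s/6)$.

Given data $y$ and an integer $T$, call $\operatorname{Run}(y,T)$ and return the second coordinate of $T^{-1}\sum_{s=1}^Tw_s$.

**Theorem 1 (Dimension-free computation).** *Under Assumption 1, for every prior and likelihood, Algorithm 1 has gap at most $6/T$. It uses at most $4^{T-1}$ evaluations and at most $4^{T-1}$ successor draws. Hence a budget $N\ge2$ suffices for a gap of at most $12/\log_2N$.*

The updates are optimistic gradient steps (Popov, 1980; Rakhlin and Sridharan, 2013). The telescoping gradient estimate follows multilevel Picard methods (Hutzenthaler et al., 2020). The two fit together because the variance of the estimate is controlled by the movement of the iterates, and that movement enters the analysis of optimistic steps with a negative sign. As a result, batch sizes need not grow with the target accuracy.

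The next result shows that the exponential cost is unavoidable.

**Theorem 2 (Matching lower bound).** *There are absolute constants $c_0,C_0>0$ with the following property. For each $N\ge2$, there are $n\le C_0(\log N)^4$ and a finitely supported prior on $\mathbb R^n$ such that every procedure with budget $N$ has gap at least $c_0/\log N$ in some problem that has this prior, has $\Sigma=I_n$, and satisfies Assumptions 1 and 2.*

All operations involving only the prior and likelihood are free in this theorem. Better posterior samplers or numerical integration therefore cannot avoid the bound. Low dimension can.

**Proposition 1 (Fixed dimension).** *Suppose Assumption 1 holds and $Y\sim N(\mu,\Sigma)$ in $\mathbb R^n$. For every prior and positive definite $\Sigma$, there is a procedure with budget $N$ and gap at most $(2n+1)N^{-1/(n+2)}$.*

### 3.2 Comparison with Ex-post Decisions

The ex-post problem is solved by standard stochastic approximation (Nemirovski et al., 2009).

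**Proposition 2.** *Under Assumption 1, $N$ posterior draws and $N$ evaluations yield an action $\hat a$ with $\mathbb E V(\hat a,y)-\min_aV(a,y)\le1/(2\sqrt N)$ at every $y$.*

**Corollary 1.** *Over all dimensions, priors, and problems satisfying Assumptions 1 and 2, the worst-case budget needed for accuracy $\varepsilon\downarrow0$ is $\exp(\Theta(1/\varepsilon))$ under $\Gamma$-MMR. It is at most $\lceil1/(4\varepsilon^2)\rceil$ under $\Gamma$-PER.*

Two questions remain. The prior in Theorem 2 comes from a random code, and its posterior may itself be hard to sample. Also, a researcher usually has a formula or program for the bounds, and might exploit it. We address both, at the price of a less precise rate.

**Definition 2.** A *product problem* satisfies Assumptions 1 and 2, has diagonal $\Sigma$, and has a prior under which the coordinates of $\mu$ form independent pairs, each taking at most 30 values. A family of product problems is *explicit* if each member has a finite description from which the priors of the pairs, $\Sigma$, and the bounds at any $\mu\in M$ can be computed in polynomial time.

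The posterior in a product problem factorizes across pairs. Statements about running time use the usual convention that real numbers are handled to any requested precision at a cost polynomial in the number of digits. A function is *one-way* if it is computable in polynomial time, but every randomized polynomial-time algorithm inverts it at a uniformly drawn input with negligible probability. The existence of injective one-way functions is a standard, unproved assumption in cryptography.

**Theorem 3 (Product priors and running time).**

*(i) There is $c_1>0$ such that, for all small $\varepsilon$, guaranteeing gap at most $\varepsilon$ in all product problems of dimension at most $1/\varepsilon$ requires a budget of at least $\exp(\varepsilon^{-c_1})$.*

*(ii) Suppose an injective one-way function exists. Then there is an explicit family of product problems for which no randomized algorithm, given the description, $\varepsilon$, and the data, always attains gap at most $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

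By Proposition 2, ex-post accuracy $\varepsilon$ is attainable in polynomial time in every explicit family.

### 3.3 The Source of the Difference in the Game Against Nature

When Nature moves after the data, each data realization defines a separate game. When it moves first, its choice at $\mu$ depends on the policy maker's behavior at every data set that $\mu$ could generate. That behavior depends on Nature's choices at further values of $\mu$, and so on. Algorithm 1 follows this chain for $O(1/\varepsilon)$ steps. The following example, on which both lower bounds rest, shows what such a chain can encode.

**Example 1 (Six signals).** Fix integers $k,B\ge1$ and maps $h:\{0,1\}^k\to\{0,1\}^k$ and $\gamma:\{0,1\}^k\to\{\pm1\}$. An *address* is $z=(\alpha,\beta)\in\{0,1\}^k\times\{0,1\}^k$, and its $j$th pair is $z_j=(\alpha_j,\beta_j)$.

A *state* is a tuple $c=(j,z,\sigma,e)$ with layer $j\in\{0,\dots,k\}$, address $z$, sign $\sigma=\pm1$, and $e\in\{0,1\}$. The *signals* are a second copy of these tuples, together with four blank signals for each address. State $c=(j,z,\sigma,e)$ *lists* six signals:

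- the two signals $(j,z,\sigma,0)$ and $(j,z,\sigma,1)$;
- if $j\ge1$, the four signals $(j-1,z',-\sigma(-1)^{z_j\cdot z'_j},e)$, where $z'$ agrees with $z$ outside pair $j$;
- if $j=0$, the four blanks with address $z$.

We write $v\in c$ if $c$ lists $v$. For a function $x$ on signals, $\bar x(c)$ is its average over that list, and $\mathbb E_c$ averages uniformly over states. The *target* of $c$ is
$$t(c)=\frac12+\frac{\sigma\,\gamma(\beta)(-1)^{\alpha\cdot h(\beta)}}{6B}\,\mathbf 1\{j=0\}\in\left[\tfrac13,\tfrac23\right].\tag{3.1}$$
Computing a target requires $(h,\gamma)$ at one point at most. Call $h$ *$B$-regular* if, for each $j=0,\dots,k$, the map $b\mapsto(h(b)_{\le j},b_{>j})$ is at most $B$-to-one. ∎

Suppose $B=1$ and $h$ is 1-regular, so that $h$ is a permutation. Let the reduced-form parameter be a uniform state, let $Y$ be uniform on its list, and let $I(c)=[t(c)-1,t(c)]$.

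After a signal $(k,(\alpha,\beta),\sigma,e)$ from the last layer, every state with positive posterior probability has identified set $[-1/2,1/2]$. The ex-post decision is to toss a fair coin.

By (2.1) and Lemma B.1 below, a rule $x$ is ex-ante optimal exactly when $\bar x=t$. This forces it to treat with probability
$$\tfrac12+\tfrac12\,\sigma\,\gamma(b)(-1)^{\beta\cdot b},\qquad b=h^{-1}(\alpha),$$
at that signal. The identified sets are computed by evaluating $h$, but the ex-ante decision depends on the inverse of $h$.

The construction writes a sequence of orthogonal transformations as a linear system, as in Harrow, Hassidim, and Lloyd (2009). The signs in (3.1) are Maiorana–McFarland functions (McFarland, 1973), a family that Girish and Servedio (2025) also use for query lower bounds. The remaining work is to show that $h$ is hard to invert and to reproduce the example in Gaussian models.

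## 4 Conclusion

For bounded welfare contrasts, ex-ante robust Bayes decisions can be approximated by simulation under any prior, at a cost that depends only on the accuracy. In the worst case that cost is exponential in the inverse accuracy, even in convex Gaussian models. The computational advantage of the ex-post criterion is thus a property of the two problems, and no general-purpose numerical method can remove it.

Faster ex-ante methods must use additional structure. Fixed dimension in a Gaussian model is one such structure. Our lower bounds use discrete priors and have very conservative constants. Whether a superpolynomial lower bound also holds for log-concave priors remains open.

## Appendix A. Proofs of Main Results

Throughout, $Z$ is standard normal, $\phi$ is the standard normal density in the relevant dimension, and $C$ denotes absolute constants. The proofs of Theorems 2 and 3 use the lemmas in Appendix B.

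### A.1 Proof of Theorem 1

**Step 1: Cost.** Let $n_t$ count the calls generated by $\operatorname{Run}(\cdot,t)$, including itself. Then $n_1=1$ and $n_{t+1}=n_t+\sum_{r\le t}2^{t-r}n_r$, so $n_t\le4^{t-1}$ by induction. Each call needs at most one draw and one evaluation.

**Step 2: Moments.** For the analysis, continue the loop indefinitely, which does not change the distribution of its initial iterates. Let $P$ be the successor kernel. Let $\nu$ be the measure on nodes that equals the marginal distribution of $Y$ on data nodes and $\pi_\mu$ on parameter nodes. It has mass 2, and $\nu P=\nu$.

Write $\bar w_s(\zeta)$ and $\bar g_s(\zeta)$ for means over the simulation at node $\zeta$. Given $\zeta$, the vectors $g_1,g_2,\dots$ are independent, and $w_s$ depends only on $g_1,\dots,g_{s-1}$. By telescoping, $\bar g_s=P\bar w_s$ at data nodes and $\bar g_s=-P\bar w_s$ at parameter nodes.

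Put $D_s=\int\mathbb E\|w_s-w_{s-1}\|^2d\nu$. Independence of the calls, Jensen's inequality, and $\nu P=\nu$ give
$$\int\mathbb E\|g_s-\bar g_s\|^2d\nu\le\sum_{r\le s}2^{r-s}D_r,\qquad\int\|\bar g_s-\bar g_{s-1}\|^2d\nu\le D_s.$$
The second moment of $g_s-g_{s-1}$ is the sum of the two variances and the squared difference of the means. Hence
$$\sum_{s\le T}\int\mathbb E\|g_s-g_{s-1}\|^2d\nu\le5\sum_{s\le T}D_s.\tag{A.1}$$

**Step 3: A pathwise inequality.** Fix $w\in\mathcal K_\zeta$. The optimality conditions of the two projections give
$$\tfrac13\langle g_s,\tilde w_s-w\rangle\le\|\tilde w_{s-1}-w\|^2-\|\tilde w_s-w\|^2-\|\tilde w_s-\tilde w_{s-1}\|^2,$$
$$\tfrac13\langle g_{s-1},w_s-\tilde w_s\rangle\le\|\tilde w_{s-1}-\tilde w_s\|^2-\|w_s-\tilde w_s\|^2-\|w_s-\tilde w_{s-1}\|^2.$$
Also,
$$\tfrac13\langle g_s-g_{s-1},w_s-\tilde w_s\rangle\le\tfrac1{18}\|g_s-g_{s-1}\|^2+\tfrac12\|w_s-\tilde w_s\|^2.$$
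Add these three inequalities and sum over $s$. For $s\ge2$, Cauchy–Schwarz gives
$$\tfrac13\|w_s-w_{s-1}\|^2\le\|w_s-\tilde w_{s-1}\|^2+\tfrac12\|w_{s-1}-\tilde w_{s-1}\|^2.$$
Since $w_1=\tilde w_0=\Pi_\zeta(0)$ and $\|w\|\le1$, we also have $\|\tilde w_0-w\|^2\le1-\|w_1-w_0\|^2$. Therefore
$$\frac13\sum_{s\le T}\langle g_s,w_s-w\rangle\le1+\frac1{18}\sum_{s\le T}\|g_s-g_{s-1}\|^2-\frac13\sum_{s\le T}\|w_s-w_{s-1}\|^2.$$
Let $w(\zeta)\in\mathcal K_\zeta$ be any measurable selection. Take expectations, use the independence of $g_s$ and $w_s$, and integrate. By (A.1) and $5/18<1/3$,
$$\sum_{s\le T}\int\langle\bar g_s,\bar w_s-w\rangle\,d\nu\le6.\tag{A.2}$$

**Step 4: The gap.** Identify a rule $d$ with $(1-d,d)$. For a selection $l(\mu)\in\mathcal K_\mu$, let $G(d,l)=\mathbb E\langle d(Y),l(\mu)\rangle$. Then $\bar r(d)=\sup_lG(d,l)$.

Let $d_s$ and $l_s$ be the restrictions of $\bar w_s$ to data and parameter nodes. For $w=(d,l)$, the $s$th term in (A.2) equals $G(d_s,l)-G(d,l_s)$. The induced rule is $\hat d=T^{-1}\sum_sd_s$, so $G(\hat d,l)\le\bar r(d)+6/T$ for all $d$ and $l$. Thus $\operatorname{gap}(\hat d)\le6/T$. Taking $T=\lfloor\log_4N\rfloor+1$ gives the last claim. ∎

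### A.2 Proof of Theorem 2

Let $k=\lceil\log(2N)/\log(3/2)\rceil$, $B=1$, and $\eta=10^{-6}/(k+1)$. Draw $(h,\gamma)$ as in Lemma B.2.

We encode the six listed signals in six Gaussian blocks, each readable with probability about one half. Reading several blocks gives the policy maker more freedom than in Example 1. We remove that freedom with an extra bit that any two blocks reveal and any one block conceals, as in Shamir (1979).

**Step 1: The problem.** Draw uniformly a state $c$ and an ordering $v_1,\dots,v_6$ of its list. Independently draw uniform $\tau\in\{0,1\}$ and $r\in\mathbb Z_6$. The $i$th message is $\omega_i=(v_i,r+i\tau)$, and we call its second entry the *tag*. The six messages have a common distribution on a set of size $e^{O(k)}$.

Apply Lemma B.4 to this distribution. With independent uniform indices $j_1,\dots,j_6$, let $\pi_\mu$ be the distribution of
$$\mu=(1,X_{\omega_1j_1},\dots,X_{\omega_6j_6})\in\{\pm1\}^n.$$
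Here $n=O(k^4)$, and the prior does not depend on $(h,\gamma)$. Define
$$q=\frac1{128}+\frac6{64}\,t(c)+\frac{57}{64}\,\tau\in\left[\frac5{128},\frac{123}{128}\right].$$
The vector $\mu$ determines the messages, hence $\tau$ and $(j,z,\sigma)$, hence $q$. Assign $I(\mu)=[q-1,q]$ on the support and extend by Lemma B.3. Assumptions 1 and 2 hold, and an evaluation anywhere in $M$ can be answered by reading $(h,\gamma)$ at one point.

**Step 2: A good rule.** Decode each block with the map $D$ of Lemma B.4. If no block is decoded, return $1/2$. If exactly one is decoded and carries signal $v$, return the value $x^*(v)$ from Lemma B.1. Otherwise return 0 if the first two decoded tags agree, and 1 if they differ.

If each message were revealed independently with probability $1/2$, this rule would have mean exactly $q$ given $\mu$. By Lemma B.4(a), its actual mean is within $48\eta$ of $q$ in $L^1(\pi_\mu)$. By (2.1),
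$$\inf_d\bar r(d)\le\mathbb E[q(1-q)]+48\eta.\tag{A.3}$$

**Step 3: An arbitrary rule.** Let $d$ be any rule and $p(c,\tau)=\mathbb E[d(Y)\mid c,\tau]$. By (2.1) and Jensen's inequality,
$$\bar r(d)\ge\mathbb E[q(1-q)]+\tfrac5{128}\,\mathbb E|p(c,\tau)-q|.\tag{A.4}$$
Given the messages, the blocks are independent with distributions $P_{\omega_i}$. Let $\tilde p(c,\tau)$ be the mean of $d$ after each is replaced by $\frac12Q_{\omega_i}+\frac12Q_\perp$. Lemma B.4(b) gives $\mathbb E|p-\tilde p|\le48\eta$.

Split $\tilde p$ according to whether zero, one, or several blocks come from their $Q_{\omega_i}$. When exactly one does, its position, its signal within the list, and its tag are independent and uniform, whatever $\tau$ is. Thus
$$\tilde p(c,\tau)=\tfrac1{64}d_0+\tfrac6{64}\bar x(c)+\tfrac{57}{64}d_2(c,\tau),$$
where $d_0$ is a constant and $d_2\in[0,1]$. Here $x(v)$ is the mean of $d$ when one uniformly chosen block has distribution $Q_{(v,r)}$ with uniform $r$, the others have distribution $Q_\perp$, and the first coordinate is $N(1,1)$.

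Put $x'=x+(d_0-1/2)/6$. Then
$$q-\tilde p=\tfrac6{64}\,(t-\bar x')+\tfrac{57}{64}\,(\tau-d_2).$$
The last term is nonnegative for $\tau=1$ and nonpositive for $\tau=0$. For each $c$, it therefore has weakly the same sign as the first term for at least one $\tau$. Adding a constant does not change the functional $\operatorname{cor}$ of Lemma B.1, so
$$\mathbb E|q-\tilde p|\ge\frac3{64}\,\mathbb E_c|t-\bar x'|\ge\frac{1-2\operatorname{cor}(x)}{128(k+1)}.\tag{A.5}$$

**Step 4: Conclusion.** Suppose $d$ is induced by a procedure with budget $N$. Then $x(v)$ is the mean output of an algorithm that reads $(h,\gamma)$ at no more than $N$ points, since the distributions $Q$ do not depend on $(h,\gamma)$. By Lemma B.2 and the choice of $k$, the mean of $\operatorname{cor}(x)$ over $(h,\gamma)$ is at most $1/4$. By (A.3)–(A.5), the mean gap is at least
$$\frac5{128}\left(\frac1{256(k+1)}-48\eta\right)-48\eta\ge\frac{10^{-4}}{k+1}.$$
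Some $(h,\gamma)$ has a gap at least this large. ∎

### A.3 Proof of Theorem 3

Take $B=k$. All estimates are for sufficiently large $k$. We represent each signal by a rare event in a Gaussian model, and add point-identified states that make it costly to treat outside those events.

**Step 1: Encoding.** Give signal $(j,z,\sigma,e)$ the *color* $(j,z_{j+1},\sigma,e)$, with $z_{k+1}=0$. Give the four blanks at each address four further colors, the same for every address. There are $O(k)$ colors, and the six signals in any list have distinct colors.

Encode a state by a binary string of length $n_0=O(k)$ consisting of:

- its address and its bit $e$;
- one bit per color, equal to 1 if that color occurs in its list;
- 40 padding zeros per color, and one more zero in a position numbered 0.

The encoding is injective, and at most seven bits outside the address equal 1.

At most six states list a given signal $v$. Their strings differ in at most $2+1+36=39$ positions. Let $S_v$ consist of these positions and enough padding positions of the color of $v$ to make $|S_v|=40$. Call the common string outside $S_v$ the *pattern* of $v$.

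The set $S_v$ determines the color of $v$, and together with the pattern it determines $v$. Moreover, a state lists $v$ if and only if it matches the pattern. Indeed, a matching state lists some signal $v'$ of the same color. If $v$ is in layer $j<k$, both signals share the state's address outside pair $j+1$, and the color fixes that pair. In the other cases they share the entire address. So $v'=v$.

**Step 2: Constants and penalties.** Set
$$\eta=k^{-4},\quad\delta=k^{-5},\quad\delta'=k^{-33},\quad L=\big\lceil\sqrt{3000\log k}\,\big\rceil,\quad K=(2/\delta^2)^6=64k^{60},$$
$$\kappa=6\,\mathbb P(|L+Z|\le\delta')^{40},\qquad\kappa'=6\,\mathbb P(|L+Z|\le\delta)^{40}.$$
Elementary normal estimates give
$$e^{L}=k^{o(1)},\quad\mathbb P(L-7+Z\le1)\le k^{-1400},\quad k^{-C}\le\kappa\le6k^{-1320},\quad\kappa'/\kappa\le Ck^{1120}.\tag{A.6}$$

Let $\mu_c\in\{\pm L\}^{n_0}$ be the string of $c$, with 1 coded as $L$ and 0 as $-L$. Put $\phi_c(y)=\phi(y-\mu_c)$, and define
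$$N_v=\{y:|y_i|\le\delta\text{ for all }i\in S_v\},\qquad\Psi_c(y)=\phi_c(y)\cosh(y_0)\prod_{v\in c}\sum_{i\in S_v}(\cosh y_i-1).$$
Then $\Psi_c\ge0$, and $K\Psi_c\ge\phi_c$ outside $\bigcup_{v\in c}N_v$. Expanding into exponentials and completing squares gives
$$\Psi_c(y)=\sum_\Delta\lambda_{c\Delta}\,\phi(y-\mu_c-\Delta),\qquad\sum_\Delta|\lambda_{c\Delta}|\le Ce^{7L}.\tag{A.7}$$
The sum is over boundedly many integer vectors with $\|\Delta\|_1\le7$ and $\Delta_0=\pm1$.

**Step 3: A preliminary problem.** Let $Y\sim N(\mu,I_{n_0})$. Under the prior, $\mu_i=\pm L+\Delta_i$, with all signs and offsets independent. Address signs are uniform, and the other signs are positive with probability $1/n_0$. Each offset is zero with probability $1-1/n_0$ and is otherwise uniform on $\{\pm1,\dots,\pm7\}$.

The points $\mu_c+\Delta$ with integer $\Delta$ and $\|\Delta\|_1\le7$ are distinct, and each has mass at least $4^{-k}n_0^{-15}$. There are $4(k+1)4^k$ states, and at these points
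$$\rho(\mu):=\frac{n_0^{-15}}{4(k+1)4^k\,\pi_\mu(\{\mu\})}\le1.$$
With $q_c=\kappa t(c)$, assign
$$I(\mu_c)=\rho(\mu_c)\,[q_c-1,q_c],\qquad I(\mu_c+\Delta)=\{-\rho(\mu_c+\Delta)\,\kappa K\lambda_{c\Delta}\}$$
for the offsets in (A.7). Assign $\{0\}$ to all other support points. These sets lie in $[-1,1]$.

Write $p_c=\int d\,\phi_c$. By (2.1) and (A.7), $\bar r(d)$ is a constant plus $n_0^{-15}\mathcal J(d)$, where
$$\mathcal J(d)=\mathbb E_c\Big[\max\{q_c(q_c-p_c),(1-q_c)(p_c-q_c)\}+\kappa K\int d\,\Psi_c\Big].$$

**Step 4: A good rule.** Suppose $h$ is $k$-regular. Let $E_v$ be the event that $|y_i|\le\delta'$ exactly for $i\in S_v$, and that the remaining signs match the pattern of $v$. These events are disjoint. With $x^*$ from Lemma B.1, define
$$d^\circ=(1-\eta)\sum_vx^*(v)\mathbf 1_{E_v}.$$

If $v\in c$, then $\int_{E_v}\phi_c=(\kappa/6)(1+O(k^{-1399}))$. On $\bigcup_{v\notin c}E_v$, forty coordinates lie in $[-\delta',\delta']$ and another has the sign opposite to that in $\mu_c$. Under any mean $\mu_c+\Delta$ with $\|\Delta\|_1\le7$, this has probability at most
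$$Cn_0^{41}e^{7L}\kappa\,k^{-1400}\le\kappa k^{-1300}.\tag{A.8}$$
Since $\bar x^*=t$, we get $p_c=(1-\eta)\kappa\,(t(c)+O(k^{-1300}))$. Hence $0\le q_c-p_c\le\eta\kappa$.

For $v\in c$, the factor of $\Psi_c$ indexed by $v$ is at most $40\delta'^2$ on $E_v$. Expanding the other factors as in (A.7) yields $\int_{E_v}\Psi_c\le C\delta'^2e^{14L}\kappa$. Together with (A.7) and (A.8), this gives $K\int d^\circ\Psi_c\le k^{-6+o(1)}\kappa\le\eta\kappa$. Therefore
$$\mathcal J(d^\circ)\le2\eta\kappa^2.\tag{A.9}$$

**Step 5: An arbitrary rule.** For each signal $v$, fix an easily computed state $c(v)$ that lists it. Given a rule $d$, put
$$x(v)=\frac6\kappa\int_{N_v}d\,\phi_{c(v)}.$$
If $v\in c$, then $\mu_c$ and $\mu_{c(v)}$ have equal norms and differ only on $S_v$. So $\phi_{c(v)}/\phi_c=1+O(L\delta)$ on $N_v$, and
$$\Big|\kappa\bar x(c)-\sum_{v\in c}\int_{N_v}d\,\phi_c\Big|\le\eta p_c.$$
For distinct $v,v'\in c$, the set $N_v\cap N_{v'}$ restricts at least 41 coordinates. By (A.6), its $\phi_c$-probability is at most $\kappa'k^{-1400}=o(\eta\kappa)$. Using the penalty outside the union of the $N_v$, we obtain
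$$\Big|p_c-\sum_{v\in c}\int_{N_v}d\,\phi_c\Big|\le K\int d\,\Psi_c+\eta\kappa.$$
Since $p_c\le\kappa+|p_c-q_c|$, these bounds imply
$$\kappa|t(c)-\bar x(c)|\le2|p_c-q_c|+K\int d\,\Psi_c+2\eta\kappa.$$
The maximum in $\mathcal J$ is at least $\kappa|p_c-q_c|/3$. Hence
$$\mathbb E_c|t-\bar x|\le6\mathcal J(d)/\kappa^2+2\eta.$$

Choose an integer $C_1\ge2$ such that $\varepsilon_k:=k^{-C_1}\le n_0^{-15}\eta\kappa^2$. Suppose $h$ is $k$-regular and $\operatorname{gap}(d)\le2\varepsilon_k$. Then (A.9) gives $\mathcal J(d)\le4\eta\kappa^2$, so $\mathbb E_c|t-\bar x|\le26k^{-4}$. Lemma B.1 now yields $\operatorname{cor}(x)\ge1/(4k)$.

The rescaled value $\tilde x(v)=(\kappa/\kappa')x(v)$ is the mean of $d(Y)$ when $Y\sim\phi_{c(v)}$ is conditioned on $N_v$. By (A.6),
$$\operatorname{cor}(\tilde x)\ge k^{-1122}.\tag{A.10}$$

**Step 6: Assumption 2.** Pair each $\mu_i$ with a new coordinate $\sqrt{(L+8)^2-\mu_i^2}$, observed with independent normal noise of standard deviation $n_0(L+8)/\varepsilon_k$. The support now satisfies the conditions of Lemma B.3, which extends the construction to a product problem of dimension $2n_0$.

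At each support point, the new observations are within total variation distance $\varepsilon_k$ of pure noise. Suppose a rule has gap at most $\varepsilon_k$ in the product problem. Feeding it pure noise in these coordinates gives a rule with gap at most $2\varepsilon_k$ in the preliminary problem, so (A.10) applies.

**Step 7: Statement (i).** Draw $(h,\gamma)$ as in Lemma B.2. Then $h$ is $k$-regular, and each evaluation needs at most one reading of $(h,\gamma)$. If a procedure always has gap at most $\varepsilon_k$, Lemma B.2 and (A.10) give
$$N\ge2(3/2)^kk^{-1122}.$$
Take $k=\lfloor\varepsilon^{-1/C_1}\rfloor$ and any $c_1\in(0,1/C_1)$.

**Step 8: Statement (ii).** We use the theorem of Goldreich and Levin (1989). If $f$ is one-way and $b,\beta$ are independent and uniform on $\{0,1\}^k$, then
$$\mathbb E\big[(-1)^{\beta\cdot b}\mathcal A(f(b),\beta)\big]$$
vanishes faster than any inverse polynomial in $k$, for every randomized polynomial-time $\mathcal A$ with output in $[-1,1]$.

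Let $f$ be injective and one-way. Let $\chi$ be a uniformly random polynomial of degree less than $k$ over a binary field large enough to encode the outputs of $f$, with its values truncated to $k$ bits. Set $h=\chi\circ f$ and $\gamma\equiv1$. The values $h(b)$ are uniform and $k$-wise independent.

A fiber of $b\mapsto(h(b)_{\le j},b_{>j})$ has $2^j$ candidates, each included with probability $2^{-j}$. It has at least $k$ elements with probability at most $\binom{2^j}k2^{-jk}\le1/k!$. Thus $h$ fails to be $k$-regular with probability at most $(k+1)2^k/k!$.

The product problem is defined whether or not $h$ is regular. Describe it by $\chi$ and by $k$ in unary. This family is explicit: to evaluate $I(\mu)$, round to find the relevant support point in Lemma B.3, decode its signs and offsets, and apply the formulas in Step 3.

Suppose the algorithm excluded by the theorem exists. Given $(f(b),\beta)$, draw $\chi,\sigma,e$ and form the signal
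$$v=\big(k,(\chi(f(b)),\beta),\sigma,e\big).$$
Draw $Y$ from $\phi_{c(v)}$ conditioned on $N_v$, and append the pure noise of Step 6. These are independent normal and truncated normal variables, which can be sampled with negligible error in polynomial time. Run the algorithm with accuracy $\varepsilon_k$, obtain $\hat a$, and output $\sigma\hat a$.

By (B.1), the correlation of this output with $(-1)^{\beta\cdot b}$ is, up to negligible error,
$$\mathbb E_\chi\operatorname{cor}(\tilde x)\ge k^{-1122}-2(k+1)2^k/k!.$$
This contradicts the Goldreich–Levin theorem. ∎

### A.4 Proof of Proposition 1

After a linear transformation, $\Sigma=I_n$. Partition $\mathbb R^n$ into cubes of side $s=N^{1/(n+2)}$, using a uniformly shifted grid. Let $Q(\mu)$ be the cube containing $\mu$, and put
$$\tilde p_d(\mu)=\int_{Q(\mu)}d(y)\phi(y-\mu)\,dy.$$
Replacing $p_d$ by $\tilde p_d$ changes $\bar r(d)$ by at most $\mathbb P(Y\notin Q(\mu))$, uniformly in $d$. The mean of this probability over shifts is at most $n/s$.

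The modified criterion separates across cubes. For each cube $Q$ of positive prior mass, draw $\mu_1,\dots,\mu_N$ from $\pi_\mu(\cdot\mid Q)$. Choose $d$ on $Q$ to minimize $N^{-1}\sum_i\ell(\tilde p_d(\mu_i),\mu_i)$, up to tolerance $1/(4s)$, over a countable $L^1$-dense set of rules. On the other cubes, set $d=0$.

Let $\xi_i$ be independent random signs. The symmetrization inequality and the contraction inequality for 1-Lipschitz losses (Ledoux and Talagrand, 1991) bound the expected excess on $Q$ by the tolerance plus
$$2\,\mathbb E\sup_d\frac1N\sum_i\xi_i\tilde p_d(\mu_i)=\int_Q\mathbb E\Big|\frac1N\sum_i\xi_i\phi(y-\mu_i)\Big|\,dy\le\sqrt{\frac{s^n}N}\,(4\pi)^{-n/4}\le\frac3{4s}.$$
The first inequality uses Cauchy–Schwarz and $\int\phi^2=(4\pi)^{-n/2}$.

The resulting random rule has expected gap at most $(2n+1)/s$. By convexity, so does its mean. To implement it at $y$, only the cube containing $y$ needs to be processed, which takes $N$ evaluations. ∎

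### A.5 Proofs of Proposition 2 and Corollary 1

Set $a_1=1/2$ and $\eta=1/(2\sqrt N)$. Draw $\mu_i$ from the posterior, let $u_i$ be a bound attaining $\ell(a_i,\mu_i)$, and let $a_{i+1}$ be the projection of $a_i+\eta u_i$ on $[0,1]$. Since $-u_i$ is a subgradient and $|u_i|\le1$, every $a\in[0,1]$ satisfies
$$\ell(a_i,\mu_i)-\ell(a,\mu_i)\le\frac{(a_i-a)^2-(a_{i+1}-a)^2}{2\eta}+\frac\eta2.$$
Take expectations and average. By convexity, $\hat a=N^{-1}\sum_{i\le N}a_i$ has expected excess at most $1/(8\eta N)+\eta/2=1/(2\sqrt N)$. Corollary 1 follows from this bound and Theorems 1 and 2. ∎

## Appendix B. Technical Lemmas Supporting the Lower Bounds

For a real function $x$ on the signals of Example 1, define
$$\operatorname{cor}(x)=\mathbb E\Big[\gamma(b)(-1)^{\beta\cdot b}\,\sigma\,x\big(k,(h(b),\beta),\sigma,e\big)\Big],\tag{B.1}$$
where $b,\beta,\sigma,e$ are independent and uniform.

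**Lemma B.1.** *If $h$ is $B$-regular, there is a $[0,1]$-valued $x^*$ with $\bar x^*=t$. Moreover, every real function $x$ on signals satisfies*
$$\mathbb E_c|t(c)-\bar x(c)|\ge\frac{1-2B\operatorname{cor}(x)}{6B^2(k+1)}.$$

*Proof.* For $j=0,\dots,k$, define
$$F_j(z)=\sum_b\gamma(b)\prod_{i\le j}\mathbf 1\{\alpha_i=h(b)_i\}(-1)^{\beta_ib_i}\prod_{i>j}\mathbf 1\{\beta_i=b_i\}(-1)^{\alpha_ih(b)_i}.$$
Regularity gives $|F_j|\le B$, and $F_0(z)=\gamma(\beta)(-1)^{\alpha\cdot h(\beta)}$.

Let $(H_jF)(z)=\frac12\sum_{z'}(-1)^{z_j\cdot z_j'}F(z')$, summing over addresses that agree with $z$ outside pair $j$. This operator is symmetric and is its own inverse. For bits,
$$\frac12\sum_{\alpha',\beta'\in\{0,1\}}(-1)^{\alpha_j\alpha'+\beta_j\beta'}\,\mathbf 1\{\beta'=b_j\}(-1)^{\alpha'h(b)_j}=\mathbf 1\{\alpha_j=h(b)_j\}(-1)^{\beta_jb_j}.$$
Thus $F_j=H_jF_{j-1}$ and $F_{j-1}=H_jF_j$. Each $F_j$ has mean square 1.

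On both states and signals, set $F(j,z,\sigma,e)=\sigma F_j(z)$, and set $F=0$ on blanks. For a state in layer $j\ge1$,
$$\sum_{v\in c}F(v)=2\sigma(F_j-H_jF_{j-1})(z)=0.$$
In layer 0 the sum is $2\sigma F_0(z)$. Hence $x^*=\frac12+\frac F{2B}$ satisfies $\bar x^*=t$.

Now sum over the states listing a signal. For $v=(j,z,\sigma,e)$ with $j<k$,
$$\sum_{c\ni v}F(c)=2\sigma(F_j-H_{j+1}F_{j+1})(z)=0.$$
For a blank, the two signs cancel. For $v$ in layer $k$, the sum is $2F(v)$. The formula for $F_k$ shows that the average of $F(v)x(v)$ over layer $k$ is $\operatorname{cor}(x)$. Therefore
$$\mathbb E_c[F(c)\bar x(c)]=\frac{\operatorname{cor}(x)}{3(k+1)}.$$
Apply this identity to $x^*-x$, and use $\operatorname{cor}(x^*)=1/(2B)$ and $|F|\le B$. ∎

**Lemma B.2.** *There is a distribution of $(h,\gamma)$, with $h$ always 1-regular, that has the following property. Suppose an algorithm receives a signal $v$, adaptively reads $(h(b),\gamma(b))$ at no more than $N$ points, and outputs a number in $[0,1]$. Let $x(v)$ be its mean output given $(h,\gamma)$. Then $\mathbb E\operatorname{cor}(x)\le\frac12N(2/3)^k$.*

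*Proof.* Let the $\gamma(b)$ be independent random signs. With independent fair bits $\xi_j(\cdot,\cdot)$, define recursively
$$h(b)_j=b_j+\xi_j\big(h(b)_{<j},b_{>j}\big)\pmod2.$$
This is one pass of the Thorp shuffle (see Morris, Rogaway, and Stegers, 2009). Replacing $b_j$ by $h(b)_j$ is invertible at every stage, so $h$ is 1-regular.

Fix a signal $v$ in layer $k$ with address $(\alpha,\beta)$, and fix the algorithm's randomization. For each level $j$ and suffix $s\in\{0,1\}^{k-j}$, exactly one $b$ has $b_{>j}=s$ and $h(b)_{\le j}=\alpha_{\le j}$. Call it the *winner* of $(j,s)$. Let $W_j$ be the number of level-$j$ winners that the algorithm reads, so $W_0\le N$.

For $j\ge1$, the winner of $(j,s)$ is one of two *finalists*, the winners of $(j-1,(0,s))$ and $(j-1,(1,s))$. Flipping the bit $\xi_j(\alpha_{<j},s)$ leaves the finalists unchanged, switches the winner, and changes $h$ only at the finalists. Conditional on reading a finalist, the first one read therefore wins with probability $1/2$.

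Let $X'$ be the number of these finalists read, and let $X$ indicate that the winner is read. If the first finalist read wins, $2X'-3X\ge-1$. If it loses, $2X'-3X\ge1$. If neither is read, $2X'-3X=0$. So $\mathbb EX\le\frac23\mathbb EX'$.

Summing over $s$ gives $\mathbb EW_j\le\frac23\mathbb EW_{j-1}$. Thus $b^*=h^{-1}(\alpha)$ is read with probability at most $N(2/3)^k$.

In the notation of the previous proof, $F(v)=\sigma\gamma(b^*)(-1)^{\beta\cdot b^*}$, which has mean zero. When $b^*$ is not read, flipping $\gamma(b^*)$ reverses $F(v)$ and leaves the algorithm's run unchanged. Hence
$$\mathbb E[F(v)x(v)]=\mathbb E\big[F(v)(x(v)-\tfrac12)\big]\le\tfrac12N(2/3)^k.$$
Average over $v$. ∎

**Lemma B.3.** *Let $S$ be a finite subset of the sphere of radius $R$ about the origin in $\mathbb R^n$, such that the $2|S|$ points $\pm s$ are at mutual distance at least 1. Let $I_s\subseteq[-1,1]$, $s\in S$, be nonempty closed intervals. There is a convex, centrosymmetric $\Theta$, with linear $m$ and $U$, such that Assumption 1 holds, $M$ is the ball of radius $R$, and $I(s)=I_s$. Each $I(\mu)$ depends on at most one of the intervals, namely the one, if any, for which $s$ or $-s$ is at distance less than $1/2$ from $\mu$.*

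*Proof.* Put $I_{-s}=-I_s$, $m(\mu,u)=\mu$, $U(\mu,u)=u$, and
$$\Theta=\big\{(\mu,u):\|\mu\|\le R,\ |u|\le1,\ \operatorname{dist}(u,I_s)\le16\langle s,s-\mu\rangle\text{ for all }s\in S\cup(-S)\big\}.$$
This set is compact, convex, and centrosymmetric. On the ball, $2\langle s,s-\mu\rangle\ge\|s-\mu\|^2$. The constraint for $s$ is therefore vacuous if $\|s-\mu\|\ge1/2$. At most one constraint remains. It is satisfied by every $u\in I_s$, and at $\mu=s$ by no other $u$. ∎

The last lemma says that a Gaussian observation can imitate a message that is lost with probability one half. It combines threshold decoding (Feinstein, 1954) with the randomized codes of Wyner (1975) and Han and Verdú (1993). We write $\operatorname{TV}$ for total variation distance.

**Lemma B.4.** *Let $\omega$ be a random element of a finite set $\Omega$ with $|\Omega|\ge2$, and let $\eta\in(0,1/4)$. There are integers $n_0\le C\eta^{-2}\log^2(|\Omega|/\eta)$ and $J$, distinct points $X_{\omega j}\in\{\pm1\}^{n_0}$ for $j\le J$, a map $D:\mathbb R^{n_0}\to\Omega\cup\{\perp\}$, and distributions $Q_\omega,Q_\perp$ such that:*

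*(a) the distribution of $D(X_{\omega j}+Z)$ is within $8\eta$ in $\operatorname{TV}$ of the uniform distribution on $\{\omega,\perp\}$, on average over $\omega$ and uniform $j$;*

*(b) $P_\omega:=J^{-1}\sum_jN(X_{\omega j},I_{n_0})$ is within $8\eta$ in $\operatorname{TV}$ of $\frac12Q_\omega+\frac12Q_\perp$, on average over $\omega$.*

*Proof.* Let $\bar\phi(y)=\mathbb E\phi(y-X)$ for $X$ uniform on $\{\pm1\}^{n_0}$, and let $\iota(X,y)=\log(\phi(y-X)/\bar\phi(y))$. For each $X$, the variable $\iota(X,X+Z)$ is a sum of $n_0$ independent and identically distributed terms, whose distribution does not depend on $X$. They have positive variance, finite third moment, and mean $\mathcal I\in(0,\frac12\log2]$. The upper bound is the capacity of the Gaussian channel with unit power.

Take $n_0=\lceil C\eta^{-2}\log^2(|\Omega|/\eta)\rceil$ and
$$J=\lfloor\eta e^{n_0\mathcal I}/|\Omega|\rfloor,\qquad\lambda_1=n_0\mathcal I,\qquad\lambda_2=\log(\eta^2J).$$
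For $C$ large, $J\ge1$ and $0\le\lambda_1-\lambda_2\le4\log(|\Omega|/\eta)$. The Berry–Esseen theorem then shows that $b_i:=\mathbb P(\iota(X,X+Z)\le\lambda_i)$ is within $\eta$ of $1/2$ for $i=1,2$.

Draw the codewords independently and uniformly. Two coincide with probability at most $(J|\Omega|)^22^{-n_0}\le\eta^2$.

For (a), let $D(y)=\omega$ if exactly one codeword has $\iota(\cdot,y)>\lambda_1$ and that codeword belongs to $\omega$. Otherwise let $D(y)=\perp$. The true codeword passes the threshold with probability $1-b_1$. Since $\mathbb Ee^{\iota(X,y)}=1$ for every $y$, some other codeword passes with probability at most $J|\Omega|e^{-\lambda_1}\le\eta$. The error in (a) thus has mean at most $2\eta$ over codebooks.

For (b), put $\tilde\phi(X,y)=\phi(y-X)\mathbf 1\{\iota(X,y)\le\lambda_2\}$, which integrates to $b_2$ for every $X$. Let $b_2Q_\perp$ have density $\mathbb E\tilde\phi(X,y)$. Let $(1-b_2)Q_\omega$ be what remains of $P_\omega$ after subtracting the density $J^{-1}\sum_j\tilde\phi(X_{\omega j},y)$. Since $\tilde\phi\le\eta^2J\bar\phi$,
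$$\mathbb E\int\Big|\frac1J\sum_j\tilde\phi(X_{\omega j},y)-\mathbb E\tilde\phi(X,y)\Big|\,dy\le\int\sqrt{\frac{\mathbb E\tilde\phi(X,y)^2}J}\,dy\le\eta.$$
Together with $|b_2-1/2|\le\eta$, this bounds the mean error in (b) by $2\eta$.

By Markov's inequality, each error exceeds $8\eta$ with probability at most $1/4$. So some codebook has distinct codewords and satisfies both (a) and (b). ∎
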